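\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kopt}{k_{\mathrm{opt}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning from Users that React:\\
A Short Proof of the Regret Bound for Thompson Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Meshram, Gopalan and Manjunath modeled a user who tires of a recommended item as a two-state partially observable Markov decision process (POMDP). Their main theorem says that, with high probability, Thompson sampling uses a suboptimal policy in at most $B+C(\log L)$ of its first $L$ epochs, where $C(\log L)$ is the value of an optimization problem with Kullback-Leibler constraints. We give a short, self-contained proof, with the same $C(\log L)$, an explicit $B$, and one event that serves for all $L\ge2$. The proof measures time by the number of draws of the true model. A single convergent series then bounds all the epochs that the optimization problem does not count. The only probabilistic tools are Markov's inequality and its maximal version for supermartingales.
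\end{abstract}

\section{Introduction}
\label{sec:intro}

A recommendation system changes the preferences that it is trying to learn. A listener who has just heard a song is less likely to want it again, and her interest returns at a rate that the system does not know. Meshram, Gopalan and Manjunath \cite{MGM} describe this by a POMDP in which the optimal policy waits a fixed number of steps between recommendations. They learn the waiting time by Thompson sampling (TS), and their main result \cite[Theorem~3]{MGM} is a logarithmic bound on the number of epochs with a wrong waiting time.

Two features make the bound delicate. First, a wrong model can agree exactly with the true one under the optimal policy, so that only mistakes expose it. Second, a mistake with one policy gives evidence against models that favor other policies, and the leading term of the bound takes account of this sharing.

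The proof sketched in \cite{MGM} refers to \cite{GMM,GM} for its estimates. That method has four probabilistic stages. A self-normalized concentration inequality controls the log-likelihoods. The posterior mass of the true model is bounded from below. From this one deduces that the optimal policy is used at a linear rate, which disposes of the models that it exposes. Finally, the other models are assigned elimination times that depend on the horizon, and their draws after these times are bounded.

In this paper we replace the first stage by a maximal inequality and the other three by one expectation. Our contributions are the following.
\begin{enumerate}
\item We prove the regret bound of \cite{MGM} in full. The proof needs no lower bound on the posterior of the true model or on the number of optimal plays, and it treats both kinds of wrong model together.
\item The additive constant is explicit, and the bound holds simultaneously for all horizons $L\ge 2$.
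\item We determine exactly when the optimization problem in the bound has a solution, and recover the estimate of its value \cite[Theorem~4]{MGM} in a few lines.
\end{enumerate}

\subsection{Related Work}

The closest work is that of Gopalan, Mannor and Mansour \cite{GMM}, who proved a bound of this form for TS \cite{Thompson} with a finitely supported prior. Gopalan and Mannor \cite{GM} extended it to parameterized Markov decision processes. The optimization problem comes from these papers, as does the idea of reading it along the path of play counts, which we keep in Lemma~\ref{lem:path}. We know of no other earlier route to the bound.

Short analyses exist for finite parameter sets when information arrives whatever the algorithm does. Kim \cite{Kim} and, for POMDPs, Jafarnia-Jahromi, Jain and Nayyar \cite{JJN} assume that every action separates every pair of models. Gimelfarb and Kim \cite{GK} assume a frequently visited state in which all candidate policies do so. These hypotheses exclude the models that agree with the truth under the optimal policy. Liu and Li \cite{LL} use the fact that the reciprocal of the posterior of the true model is a martingale to study worst-case regret. Jung and Tewari \cite{JT} bound the Bayesian regret in episodic restless bandits. None of these results gives the leading term considered here.

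We borrow two further ideas. Agrawal and Goyal \cite[Lemma~1]{AG}, working with independent arms, compare the probability of a bad play with that of an optimal play and then sum over the optimal plays. We do the same with models in place of arms. Raising a likelihood ratio to a small power is a classical device \cite{Chernoff}, used for instance-dependent regret bounds in, e.g., \cite{DM}. Our addition is the threshold \eqref{eq:phi}, which depends on the number of draws of the true model and not on the horizon. It is what merges the three stages.

Sections~\ref{sec:model} and~\ref{sec:ts} recall the model and the algorithm. Section~\ref{sec:main} states the results, and Section~\ref{sec:discussion} discusses their scope. The Appendix contains the complete proofs.

\section{Model Description and Preliminaries}
\label{sec:model}

The user's interest in an item is a hidden state, either $0$ (low) or $1$ (high). A step without a recommendation earns a known subsidy $\lambda$. During such a step, state $0$ changes to $1$ with probability $q$, and state $1$ persists. A recommendation earns a binary reward, with mean $\rho$ in state $0$ and mean $1$ in state $1$, and resets the state to $0$. We call $\theta=(q,\rho)$ a \emph{model}.

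Policy $k$ waits for $k$ steps and then recommends. Starting from state $0$, the recommendation earns reward $1$ with probability
\[
f(\theta,k)=1-(1-\rho)(1-q)^k .
\]
The average reward of policy $k$ is therefore $(\lambda k+f(\theta,k))/(k+1)$. Let $\kopt(\theta)$ be a maximizer, with ties broken by a fixed rule. As in \cite{MGM}, the policies of the candidate models lie in $\K=\{1,\dots,k_{\max}\}$.

Let $\theta^*=(q^*,\rho^*)$ be the true model and $k^*=\kopt(\theta^*)$. Write $p_\theta(\cdot\mid k)$ for the Bernoulli law with mean $f(\theta,k)$, and define the Kullback-Leibler (KL) divergence
\[
D_\theta(k)=\sum_{r\in\{0,1\}}p_{\theta^*}(r\mid k)\log\frac{p_{\theta^*}(r\mid k)}{p_\theta(r\mid k)} .
\]
It is nonnegative, and it is zero exactly when $f(\theta,k)=f(\theta^*,k)$.

We will use Ville's inequality \cite{Ville}: if $(V_\ell)_{\ell\ge0}$ is a nonnegative supermartingale with $V_0=1$, then $\Pr(\sup_\ell V_\ell>a)\le1/a$ for every $a>0$.

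\section{Thompson Sampling Learning Algorithm}
\label{sec:ts}

The algorithm takes a set $\X$ of models and a prior $Z_1$ on $\X$. An \emph{epoch} runs from just after one recommendation to the next, so it starts in state $0$.\footnote{A different initial state would change only the law of the first reward, by a bounded density. The failure probability in Theorem~\ref{thm:main} would be multiplied by at most a constant, which can be absorbed into $\delta$.}

\medskip
\noindent\textbf{Algorithm 1} \cite{MGM}. In epoch $\ell=1,2,\dots$:
\begin{enumerate}
\item Draw $\theta_\ell$ from $Z_\ell$.
\item Run policy $k_\ell=\kopt(\theta_\ell)$ once and observe the reward $R_\ell\in\{0,1\}$.
\item Set $Z_{\ell+1}(\theta)\propto Z_\ell(\theta)\,p_\theta(R_\ell\mid k_\ell)$.
\end{enumerate}

\medskip
\noindent\emph{Notation.} Let $\F_\ell$ be the $\sigma$-algebra generated by the first $\ell$ epochs. Given $\F_{\ell-1}$, the draw $\theta_\ell$ has law $Z_\ell$. Given $\F_{\ell-1}$ and $\theta_\ell$, the reward $R_\ell$ has law $p_{\theta^*}(\cdot\mid k_\ell)$. For $\ell\ge0$, the likelihood ratio of $\theta$ and the information gathered against $\theta$ are
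\[
W_\ell(\theta)=\prod_{i=1}^{\ell}\frac{p_\theta(R_i\mid k_i)}{p_{\theta^*}(R_i\mid k_i)},
\qquad
I_\ell(\theta)=\sum_{i=1}^{\ell}D_\theta(k_i).
\]

\section{Main Result -- Regret Bound}
\label{sec:main}

The regret studied in \cite{MGM} is the number of epochs with a wrong policy,
\[
\tilde R(L)=\sum_{\ell=1}^{L}1_{\{k_\ell\ne k^*\}} .
\]
We need only the following part of \cite[Assumption~1]{MGM}.

\begin{assumption}
\label{ass}
$\X$ is a finite subset of $(0,1)^2$, $\theta^*\in\X$, and $Z_1(\theta^*)>0$.
\end{assumption}

Let $\bar D$ be the largest of the numbers $D_\theta(k)$, for $\theta\in\X$ and $k\in\K$. Let $\Delta$ be the smallest positive one, or $1$ if there is none.

We next describe the leading term. Fix $\epsilon\in(0,1)$ and a tolerance $\gamma>0$; the choice in \cite{MGM} is $\gamma=\epsilon$. For $k\ne k^*$ let
\[
S_k'=\{\theta\in\X:\ \kopt(\theta)=k,\ D_\theta(k^*)\le\gamma\}.
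\]
Let $J=\{k\ne k^*:S_k'\ne\emptyset\}$ and $m=|J|$. For $y\in\mathbb{R}_+^J$, $k\in J$ and $L\ge2$, put
\[
\ip{y}{D_\theta}=\sum_{j\in J}y(j)D_\theta(j),\qquad
g_k(y)=\min_{\theta\in S_k'}\ip{y}{D_\theta},\qquad
h=\frac{1+\epsilon}{1-\epsilon}\log L .
\]
With vectors ordered coordinatewise, define
\begin{equation}
\tag{P1}\label{eq:P1}
\begin{aligned}
C(\log L):=\sup\quad&\sum_{i=1}^{m}Y_i(\sigma(i))\\
\text{s.t.}\quad&\sigma:\{1,\dots,m\}\to J\ \text{is a bijection},\\
&0\le Y_1\le\dots\le Y_m\ \text{in }\mathbb{R}^J,\\
&Y_i(\sigma(j))=Y_j(\sigma(j))\quad\text{for } i\ge j,\\
&g_{\sigma(i)}(Y_i)=h\quad\text{for } i=1,\dots,m.
\end{aligned}
\end{equation}
This is problem (P1) of \cite{MGM}, with coordinates indexed by policies. We have omitted the coordinate of $k^*$, which is fixed at zero there, and the policies with $S_k'=\emptyset$, which have no draws from $S_k'$ to count. If $J$ is empty, the value is $0$. By scaling, feasibility does not depend on $L$, and the value is proportional to $\log L$.

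\begin{theorem}[Main Result; {\cite[Theorem~3]{MGM}}]
\label{thm:main}
Suppose that Assumption~\ref{ass} holds. Let $\epsilon,\delta\in(0,1)$ and $\gamma>0$, with \eqref{eq:P1} feasible so that $C$ is defined. With probability at least $1-\delta$, Algorithm~1 satisfies
\[
\tilde R(L)\le B+C(\log L)\qquad\text{for all }L\ge2,
\]
where
\begin{equation}
\label{eq:B}
B=\frac{2e^{\bar D}}{\delta\,Z_1(\theta^*)}\left(\frac{2|\X|}{\delta}\right)^{1/s}\left(1+\frac1\epsilon+\frac1{(1-\epsilon)\gamma}\right)
\end{equation}
and $s>0$ is chosen in \eqref{eq:s}, depending only on $\epsilon$, $\theta^*$, $\X$ and $\K$.
\end{theorem}

\noindent\emph{Note.} Feasibility is not an added hypothesis, since \cite{MGM} defines $C$ as the solution of \eqref{eq:P1}. The constant $B$ depends on the prior, as it does in \cite[Theorem~1]{GMM}. This cannot be avoided, because a prior concentrated near a wrong model delays learning for arbitrarily long.

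\medskip
\noindent\emph{Discussion.} Suppose that the true model has been drawn $n$ times so far. We call the current epoch wasted if the information against the model just drawn has reached either $\gamma n$ or $\frac{1+\epsilon}{1-\epsilon}\log(n+1)$. By Bayes' rule, the odds of a wasted epoch against one more draw of the true model are summable in $n$. The total number of wasted epochs is therefore bounded, however slowly $n$ grows. Every other mistake stays below both thresholds. The first places its model in some $S_k'$, and the second is the constraint in \eqref{eq:P1}.

The companion result describes \eqref{eq:P1} itself. Call $\theta\in S_k'$ \emph{blind} if $D_\theta(k)=0$, that is, if its own policy cannot distinguish it from $\theta^*$.

\begin{theorem}
\label{thm:value}
Under Assumption~\ref{ass}, \eqref{eq:P1} has an optimal solution if and only if no model is blind. In that case
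\[
C(\log L)\le\frac{2}{\Delta}\cdot\frac{1+\epsilon}{1-\epsilon}\log L .
\]
If $\gamma<\Delta$, then no model is blind and the factor $2$ can be removed.
\end{theorem}

\noindent\emph{Discussion.} The displayed estimate is that of \cite[Theorem~4]{MGM}, where it is derived from a general proposition of \cite{GMM}. Since $\gamma$ is free, the two theorems give
\[
\tilde R(L)\le B+\frac{1+\epsilon}{(1-\epsilon)\Delta}\log L\qquad\text{for all }L\ge2
\]
with probability at least $1-\delta$, for every instance and all $\epsilon,\delta\in(0,1)$.

\begin{remark}
Blind models can occur. Take $\lambda=0.7$ and $\X=\{\theta^*,\theta\}$, with $\theta^*=(1/2,4/5)$ and $\theta=(3/4,1/5)$. Then $k^*=1$, $\kopt(\theta)=2$, $f(\theta,2)=f(\theta^*,2)=0.95$ and $D_\theta(1)<0.04$. For $\gamma\ge0.04$ we get $g_2\equiv0$, so \eqref{eq:P1} is infeasible and a smaller tolerance must be used.
\end{remark}

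\section{Discussion and Directions}
\label{sec:discussion}

The proof of Theorem~\ref{thm:main} uses neither the formula for $f$ nor the optimality of $\kopt$. It applies to any finite family of models with positive likelihoods on a finite observation set, and to any rule that assigns an action to each model. The form of the POMDP enters only in Theorem~\ref{thm:value}.

We have not tried to optimize $B$. It grows polynomially in $1/\delta$, too fast to be integrated into a bound on the expected regret. The argument also needs an atom of the prior at $\theta^*$. For continuous priors, one could try to count draws from a shrinking neighborhood of $\theta^*$; we have not carried this out.

\appendix

\subsection{Preliminary Results Towards Proving Theorem~\ref{thm:main}}

The first two lemmas contain all the probability in the proof. The other two are deterministic.

For $\theta\in\X$ and $k\in\K$, let
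\[
\psi_{\theta,k}(s)=\log\sum_{r\in\{0,1\}}p_{\theta^*}(r\mid k)\left(\frac{p_\theta(r\mid k)}{p_{\theta^*}(r\mid k)}\right)^{s}.
\]
Then $\psi_{\theta,k}(0)=0$ and $\psi_{\theta,k}'(0)=-D_\theta(k)$, and $\psi_{\theta,k}$ vanishes identically if $D_\theta(k)=0$. There are finitely many pairs $(\theta,k)$, so we can fix $s>0$ small enough that
\begin{equation}
\label{eq:s}
\psi_{\theta,k}(s)\le-s(1-\epsilon)D_\theta(k)\qquad\text{for all }\theta\in\X,\ k\in\K .
\end{equation}
Set $A=(2|\X|/\delta)^{1/s}$, and let $G_\ell\in\F_\ell$ be the event that
\[
W_\ell(\theta)\le A\,e^{-(1-\epsilon)I_\ell(\theta)}\qquad\text{for all }\theta\in\X .
\]

\begin{lemma}
\label{lem:ville}
With probability at least $1-\delta/2$, all the events $G_0,G_1,\dots$ hold.
\end{lemma}

\begin{proof}
Fix $\theta$ and let $V_\ell=\bigl(W_\ell(\theta)e^{(1-\epsilon)I_\ell(\theta)}\bigr)^s$. Then $V_0=1$, and by \eqref{eq:s},
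\[
\E[V_\ell\mid\F_{\ell-1},\theta_\ell]
=V_{\ell-1}\exp\bigl(\psi_{\theta,k_\ell}(s)+s(1-\epsilon)D_\theta(k_\ell)\bigr)\le V_{\ell-1}.
\]
Ville's inequality gives $\Pr(\sup_\ell V_\ell>A^s)\le\delta/(2|\X|)$. Now sum over $\theta$.
\end{proof}

Let $n_\ell$ be the number of epochs $i<\ell$ with $\theta_i=\theta^*$, and define
\begin{equation}
\label{eq:phi}
\varphi(n)=\min\left\{\gamma n,\ \frac{1+\epsilon}{1-\epsilon}\log(n+1)\right\}.
\end{equation}
Epoch $\ell$ is \emph{wasted} if $I_\ell(\theta_\ell)\ge\varphi(n_\ell)$.

\begin{lemma}
\label{lem:wasted}
With probability at least $1-\delta$, at most $B$ epochs are ever wasted.
\end{lemma}

\begin{proof}
Put $w(n)=e^{-(1-\epsilon)\varphi(n)}$ and $K=Ae^{\bar D}/Z_1(\theta^*)$. A draw of $\theta$ can waste epoch $\ell$ only if $I_{\ell-1}(\theta)\ge\varphi(n_\ell)-\bar D$. On $G_{\ell-1}$, Bayes' rule gives, for every such $\theta$,
\[
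Z_\ell(\theta)=\frac{Z_1(\theta)}{Z_1(\theta^*)}\,W_{\ell-1}(\theta)\,Z_\ell(\theta^*)
\le K\,Z_1(\theta)\,w(n_\ell)\,Z_\ell(\theta^*).
\]
Summing over these $\theta$, we get
\[
1_{G_{\ell-1}}\Pr(\ell\text{ is wasted}\mid\F_{\ell-1})\le K\,w(n_\ell)\Pr(\theta_\ell=\theta^*\mid\F_{\ell-1}).
\]
Let $U$ be the number of wasted epochs $\ell$ for which $G_{\ell-1}$ holds. The count $n_\ell$ is $\F_{\ell-1}$-measurable, and it takes a different value at each draw of $\theta^*$. Hence
\[
\E\,U\le K\,\E\sum_{\ell\ge1}w(n_\ell)1_{\{\theta_\ell=\theta^*\}}\le K\sum_{n\ge0}w(n).
\]
By comparison with integrals,
\[
\sum_{n\ge0}w(n)\le1+\sum_{n\ge1}\Bigl((n+1)^{-1-\epsilon}+e^{-(1-\epsilon)\gamma n}\Bigr)\le1+\frac1\epsilon+\frac1{(1-\epsilon)\gamma}.
\]
Thus $\E\,U\le\delta B/2$ by \eqref{eq:B}, and Markov's inequality gives $\Pr(U>B)\le\delta/2$. On the event of Lemma~\ref{lem:ville}, $U$ counts all the wasted epochs.
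\end{proof}

Now fix $L\ge2$. Write $|y|=\sum_{k\in J}y(k)$, and let $e_k$ be the unit vector of coordinate $k$. Each $g_k$ is continuous and nondecreasing, with $g_k(0)=0$. A polygonal path with vertices $0=y_0\le y_1\le\dots\le y_N$ in $\mathbb{R}_+^J$ is \emph{admissible} if
\[
y_i(k)>y_{i-1}(k)\quad\Longrightarrow\quad g_k(y_i)\le h .
\]
Let $\Gamma(y)$ be the minimum of $\ip{y}{D_\theta}$ over the blind models, with $\Gamma\equiv\infty$ if there are none.

\begin{lemma}
\label{lem:path}
If an admissible path ends at $y$ and $\Gamma(y)\ge h$, then \eqref{eq:P1} has a feasible point of value at least $|y|$.
\end{lemma}

\begin{proof}
Take each $k\in J$ in turn. If $g_k<h$ at the current endpoint, extend the path in direction $e_k$ until $g_k=h$. This is possible because every $\theta\in S_k'$ either has $D_\theta(k)>0$ or already has $\ip{y}{D_\theta}\ge h$. The extended path is admissible, and its endpoint $z\ge y$ satisfies $g_k(z)\ge h$ for all $k$.

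Traverse this path continuously, and for each $k$ mark the last point at which $g_k=h$. Beyond that point $g_k>h$, so coordinate $k$ is constant and equal to $z(k)$. List the marked points in the order visited, breaking ties arbitrarily, as $Y_1,\dots,Y_m$, with labels $\sigma(1),\dots,\sigma(m)$. They satisfy the constraints of \eqref{eq:P1}, and the value is $|z|\ge|y|$.
\end{proof}

The last lemma serves only to set aside the degenerate case.

\begin{lemma}
\label{lem:blind}
If some model is blind and \eqref{eq:P1} is feasible, then $C(\log L)=\infty$.
\end{lemma}

\begin{proof}
A feasible point gives an admissible path $0,Y_1,\dots,Y_m$. Indeed, coordinate $\sigma(j)$ increases only in steps $i\le j$, and there $g_{\sigma(j)}(Y_i)\le g_{\sigma(j)}(Y_j)=h$. Since $\Gamma(0)=0$ and $\Gamma(Y_m)\ge\min_kg_k(Y_m)\ge h$, we can stop this path at a point $y$ with $\Gamma(y)=h$. Let the blind model $\theta\in S_k'$ attain this minimum. For every $t>0$,
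\[
g_k(y+te_k)\le\ip{y+te_k}{D_\theta}=h ,
\]
so the path extends admissibly to $y+te_k$, where $\Gamma\ge h$. Lemma~\ref{lem:path} gives $C(\log L)\ge t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

By Lemma~\ref{lem:blind} we may assume that no model is blind. Work on the event of Lemma~\ref{lem:wasted}, which does not involve $L$. Given $L\ge2$, let $\ell_1<\dots<\ell_N$ be the epochs up to $L$ that are not wasted and have $k_\ell\ne k^*$. Then $\tilde R(L)\le B+N$.

Consider one of them, $\ell=\ell_i$. Each earlier draw of $\theta^*$ used policy $k^*$, so
\[
n_\ell\,D_{\theta_\ell}(k^*)\le I_\ell(\theta_\ell)<\varphi(n_\ell)\le\gamma n_\ell .
\]
Hence $D_{\theta_\ell}(k^*)<\gamma$, which gives $\theta_\ell\in S'_{k_\ell}$ and $k_\ell\in J$. We can therefore define $y_0=0$ and $y_i=y_{i-1}+e_{k_{\ell_i}}$ in $\mathbb{R}_+^J$. The vector $y_i$ counts a subset of the first $\ell$ epochs, and $n_\ell+1\le L$, so
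\[
g_{k_\ell}(y_i)\le\ip{y_i}{D_{\theta_\ell}}\le I_\ell(\theta_\ell)<\varphi(n_\ell)\le h .
\]
Thus $y_0,\dots,y_N$ is admissible, and Lemma~\ref{lem:path} gives $N=|y_N|\le C(\log L)$. \qed

\subsection{Proof of Theorem~\ref{thm:value}}

If some model is blind, Lemma~\ref{lem:blind} shows that \eqref{eq:P1} has no optimal solution. Suppose that none is blind. We may assume $J\ne\emptyset$. Lemma~\ref{lem:path}, applied to the path that stays at $0$, shows that \eqref{eq:P1} is feasible.

For $\theta\ne\theta^*$, the function $D_\theta$ has at most one zero. Indeed, $D_\theta(k)=0$ means
\[
(1-\rho)(1-q)^k=(1-\rho^*)(1-q^*)^k ,
\]
and two such equations force $q=q^*$ and then $\rho=\rho^*$.

Take any feasible point; its value is $|Y_m|$. The model that attains $g_{\sigma(i)}(Y_i)=h$ is not blind, so $Y_m(\sigma(i))=Y_i(\sigma(i))\le h/\Delta$ for every $i$. The model $\theta$ that attains $g_{\sigma(m)}(Y_m)=h$ shows that the coordinates of $Y_m$ with $D_\theta(k)>0$ sum to at most $h/\Delta$. At most one coordinate remains, so $|Y_m|\le2h/\Delta$. For each $\sigma$ the feasible set is thus closed and bounded, and the supremum is attained.

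Finally, let $\gamma<\Delta$. Every model in every $S_k'$ then has $D_\theta(k^*)=0$, and so has no zero in $J$. Hence no model is blind, no coordinate remains in the argument above, and $|Y_m|\le h/\Delta$. \qed

\end{document}
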